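# Decentralized Finite-Sum Optimization with Shuffled Data: One Method for Every Time-Varying Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex finite sums whose components are distributed at random over the nodes of a time-varying network. The graphs may be directed or disconnected. We express the communication complexity on a given network through two combinatorial quantities: its flooding time and a new quantity, its nesting time. One method, which is told nothing about the graphs, attains this complexity up to a subpolynomial factor. The matching lower bound holds for every network, at the worst starting time, when the condition number is at most the number of components. It holds for all condition numbers when the network model is specified by a set of admissible graphs. The main tool is a variance reduction scheme that reuses the data of nearby nodes even if distant nodes cannot be queried twice.

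## 1 Introduction

### 1.1 Decentralized optimization

In decentralized optimization, $m$ nodes minimize the average of their functions by exchanging messages with neighbors. Let $\kappa_b$ be the condition number of these functions and $\chi$ that of the network. Up to logarithms, the optimal number of rounds is $\sqrt{\chi\kappa_b}$ on static graphs [20] and $\chi\sqrt{\kappa_b}$ on time-varying ones [12].

These bounds describe the worst network with a given $\chi$, together with the worst placement of data on it. They do not say what a particular network can do with typical data.

### 1.2 Variance reduction

In machine learning the objective is a finite sum,

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{a=1}^N f_a(x),\qquad N=mn,\tag{1}$$

and each node stores $n$ components. Let $\kappa$ be the ratio of component smoothness to the strong convexity of $F$. Variance reduction [1, 11] replaces most full gradients by gradients of random samples. If the components are distributed at random, every group of nodes already holds such a sample, so communication might be saved as well as computation.

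### 1.3 Variance reduction over time-varying networks

Metelev et al. [17] brought variance reduction to time-varying networks. Their method ADOM+VR saves oracle calls but still uses $\chi\sqrt{\kappa_b}$ rounds. Their experiments, on randomly distributed data, also show no gain in communication. We determine how large a gain is possible, network by network.

- **Complexity measure.** We define the nesting time $\tau$ of a network. With $D$ the flooding time, the complexity is governed by $\mathcal T=(D+\tau)(1+\sqrt{\kappa/N})$.
- **Universal method.** Algorithm 1 uses $\mathcal T\log(1/\varepsilon)$ rounds, up to a subpolynomial factor, on every network (Theorem 4.1). It handles general smooth convex components and never moves or replicates data.
- **Optimality.** Up to logarithms, $\mathcal T$ rounds are necessary in the two cases stated in the abstract, even if the graphs are known in advance (Theorem 5.1).
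- **Consequences.** In the network model of [17] the leading term drops to $\sqrt{\chi\kappa/n}$. Under two-dimensional expansion it does not depend on the network at all. Reordering the same graphs can change the complexity polynomially (Section 5.3).

## 2 Related Work

For worst-case data, decentralized variance reduction is studied in [8, 15, 17]. Yarmoshik and Klimenko [24] strengthen the time-varying lower bound in terms of the global condition number. Dvinskikh et al. [6] recover the static rate when the network changes slowly enough.

For random data and a central server, Lee et al. [14] obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds and a matching lower bound. Their method needs a second stored set of samples, each used once. Shamir [21] removes this set for least squares with $\kappa\lesssim n$. Similarity of local Hessians is exploited in [9] with a server and in [22] on static graphs. We know of no published characterization for individual time-varying networks.

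| Method | Data | Network | Rounds |
|---|---|---|---|
| ADOM+VR [17] | arbitrary | time-varying | $\chi\sqrt{\kappa_b}$ |
| Tian et al. [22] | $\delta$-similar | static | $\sqrt{\chi(1+\delta/\mu)}$ |
| DASVRG [14] | random, extra samples | server | $1+\sqrt{\kappa/n}$ |
| Theorems 4.1 and 5.1 | random | any | $\mathcal T$ |
| Corollary 5.2(a) | random | as in [17], $m\ge\chi$ | $\chi+\sqrt{\chi\kappa/n}$ |

*Table 1. Logarithms are omitted, as are subpolynomial factors in the last two rows. With the smallest valid smoothness constants and a common $\mu$, one has $\kappa/n\le\kappa_b$.*

We borrow several tools.

- Acceleration through proximal steps comes from [7, 16], and nested variance reduction from [25].
- Jin et al. [10] reuse samples across subproblems that are solved to high accuracy. We use the shifted rounding of Saks and Zhou [19] for this purpose.
- Cross-fitting is a standard statistical device [5].
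- The lower bound uses Nesterov's chain [18], split among nodes as in [2, 14].

The new ingredients are the nesting time, a hard instance that tests all scales at once, and Lemma A.3, which permits reuse without a high-accuracy solution.

## 3 Notation and Assumptions

Norms are Euclidean, and $m\ge2$. For $A\subseteq[N]$, $f_A$ is the average of $f_a$ over $a\in A$. All nodes start at $0$. An *$\varepsilon$-solution* is a point $x$ with $\|x-x^*\|\le\varepsilon\|x^*\|$, where $x^*$ minimizes $F$.

**Assumption 3.1.** Each $f_a$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

**Assumption 3.2.** Each node has $n$ *slots*. Components are assigned to slots by a uniformly random bijection. The functions and the graph sequence do not depend on this bijection.

A *network* is a sequence $G_1,G_2,\dots$ of directed graphs on the nodes. In round $t$ messages travel along the edges of $G_t$. As in [17, Section 5.1], message size is not restricted.

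A *point* is a pair (node, time). We write $(u,s)\preceq(v,t)$ if some walk leads from $u$ to $v$ during rounds $s+1,\dots,t$, waiting or using one edge in each round.

**Assumption 3.3.** The network belongs to a family $\mathfrak G$ that is closed under deleting the first graph. Its *flooding time* is finite: this is the least $D$ such that $(u,0)\preceq(v,D)$ for all $u,v$ and all networks in $\mathfrak G$.

For example, $\mathfrak G$ may consist of one network and its time shifts. We call $\mathfrak G$ *repeatable* if periodically repeating any prefix of a member gives a member. The family of all sequences over a given set of graphs is repeatable.

**Definition 3.4.** The *diamond* $\Diamond(z,z')$ is the set of nodes $u$ with $z\preceq(u,s)\preceq z'$ for some $s$. These are the nodes that can hear a question asked at $z$ and deliver an answer to $z'$.

Let $w_0$ be the empty list and $w_\ell=(w_{\ell-1},4^\ell,w_{\ell-1})$. For example,

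$$w_3=(4,16,4,64,4,16,4).$$

A *nest of order $\ell$* is a chain $z_0\preceq\dots\preceq z_{2^\ell-1}$ such that $|\Diamond(z_{i-1},z_i)|$ is at least the $i$-th entry of $w_\ell$. The *nesting time* $\tau_\ell$ is the least $t$ such that every network in $\mathfrak G$ has such a nest within times $[0,t]$. We set

$$\ell_*=\Big\lfloor\log_4\min\{m,\max\{1,\kappa/n\}\}\Big\rfloor,\qquad \mathcal T=(D+\tau_{\ell_*})\Big(1+\sqrt{\kappa/N}\Big).$$

A diamond lasting $2D$ rounds contains all nodes. Placing one between two nests gives

$$\tau_{\ell+1}+2D\le2(\tau_\ell+2D)\qquad\text{if }4^{\ell+1}\le m.\tag{2}$$

## 4 Algorithm

A method that is optimal on every network must query a small, well-connected group of nodes many times. The iterates then depend on that group's data, which cease to be a valid sample.

This dependence can be erased by solving a subproblem very accurately and rounding the result. However, a subproblem defined by a larger group requires repeated queries to that same group. A time-varying network may offer a different group every time.

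The procedure Correct below resolves this. Its output is only moderately accurate, but it is determined almost exactly by the large batches, each of which is queried once.

### 4.1 The method

Let $C$, and then $\Xi_0$, be sufficiently large absolute constants. Set

$$\Xi=\max\{\Xi_0,\,dN\kappa\ln(e/\varepsilon)\},\quad \Lambda=\ln\Xi,\quad \beta=e^{\Lambda^{2/3}},\quad \nu=\beta^{-2},$$

$$h=\lceil15\Lambda^{1/3}\rceil,\quad K=\lceil16\sqrt\beta\ln\beta\rceil+1,\quad \lambda_j=2L\beta^{2-j},\quad b_j=\lceil L/(\nu^4\lambda_j)\rceil.$$

Let $J$ be the largest integer with $\beta^{C+J}\le\min\{N,\kappa\}$. If $J<0$, we simply run Nesterov's method with full gradients.

**Subproblems.** Given a parameter $\lambda$, an anchor $x$ and a vector $g$, let

$$\Phi_A^{x,g}(u)=g+\nabla f_A(u)-\nabla f_A(x)+\lambda(u-x),$$

and let $p_A(x,g)$ be the unique zero of this map. Procedures with index $j$ use $\lambda=\lambda_j$.

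**Momentum.** For a map $\mathcal P$ and $\alpha\in(0,1]$, the momentum scheme starts from $v_0=x_0$ and iterates

$$y_t=\frac{x_t+\alpha v_t}{1+\alpha},\qquad x_{t+1}=\mathcal P(y_t),\qquad v_{t+1}=x_t+\frac{x_{t+1}-x_t}{\alpha}.\tag{3}$$

**Rounding.** Let $\mathrm{rd}_s(u)=s\lfloor u/s+U\mathbf 1\rfloor$, with a fresh uniform coin $U\in[0,1)$ at each use. Let $\mathrm{rd}_0$ be the identity.

**Algorithm 1 (NEST).**

1. $\mathrm{Solve}_0(x,g)$ returns $x-g/\lambda_0$.
2. $\mathrm{Correct}_{j,0}=\mathrm{Solve}_j$. For $i\ge1$, $\mathrm{Correct}_{j,i}(x,g)$ does the following:
   - compute $x_1=\mathrm{Correct}_{j,i-1}(x,g)$;
   - request a *correction batch* $B$ of size $b_j$, and set $g_1=\Phi_B^{x,g}(x_1)$;
   - return $\mathrm{Correct}_{j,i-1}(x_1,g_1)$.
3. $\mathrm{Clean}_j(x,g)$ returns $\mathrm{rd}_s(\mathrm{Correct}_{j,h}(x,g))$, where $s=\Xi^{-6}\|g\|/\lambda_j$.
4. $\mathrm{Solve}_{j+1}(x,g)$ returns $x_K$ from (3), with $x_0=x$, $\alpha=\beta^{-1/2}$ and
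$$\mathcal P(y)=\mathrm{Clean}_j\big(x,\;g+(\lambda_j-\lambda_{j+1})(x-y)\big).$$
5. $\mathrm{Cross}_0(y)=y$. For $i\ge1$, $\mathrm{Cross}_i(y)$ calls $\mathrm{Cross}_{i-1}(y)$ twice, obtaining $u_1,u_2$. Let $U_k$ be the union of the visible batches of call $k$, defined below, and let $R=[N]\setminus(U_1\cup U_2)$. It returns $\mathrm{Solve}_J(u_1,g')$, where
$$g'=\lambda_J(u_1-y)+\nabla f_R(u_1)+\sum_{k:\,U_k\ne\emptyset}\frac{|U_k|}N(\nabla f_{U_k}-\nabla f_R)(u_{3-k}).$$
6. The main loop runs (3) for $T=\lceil\frac4\alpha\ln\frac2{\alpha\varepsilon}\rceil$ steps from $x_0=0$, with $\alpha=\sqrt{\mu/(\mu+\lambda_J)}$ and
$$\mathcal P(y)=\mathrm{rd}_s(\mathrm{Cross}_h(y)),\qquad s=\Xi^{-6}\|\nabla F(y)\|/\lambda_J.$$

**Labels.** Each batch request carries a label and must be served by slots with that label. Batches with different labels are therefore disjoint. The labels of a procedure are *visible* or *hidden*, according to these rules.

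- Each request in step 2 has a new visible label.
- When steps 2, 4 and 5 call several copies of a procedure, the copies have disjoint visible labels and share their hidden labels. Labels keep their status in the caller.
- In $\mathrm{Clean}_j$, only the labels of its $2^h-1$ correction batches stay visible. All labels of its $\mathrm{Solve}_j$ calls become hidden.
- The main loop uses the same labels in every step.

Thus a procedure requests each of its visible labels once. If there are $M$ labels in total, every slot draws one of them uniformly and independently at the start.

### 4.2 Execution on the network

Algorithm 1 issues a fixed list of requests. A batch of size $b$ has *width* $\lceil2Mb/n\rceil$. Computing $g'$ or $\nabla F(y)$ is a request of width $m$.

A *token of index $i$* is a state of the algorithm after $i$ requests. Every node starts with a token of index $0$. On receiving a token, a node answers its pending request with the gradients of its relevant slots. All tokens and answers are flooded.

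A node creates its only token of index $i$ as soon as it holds, for some token of index $i-1$, answers from at least as many nodes as the width of request $i$. It breaks ties and chooses the $b$ slots by identifiers. If there are too few slots, it continues with a dummy answer. Each node outputs the result in the first final token it sees.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and $\varepsilon\in(0,1)$. With probability at least $1-1/\Xi$, Algorithm 1 gives every node an $\varepsilon$-solution within*

$$\mathcal T\,\ln(e/\varepsilon)\,\exp\big(O(\ln^{2/3}\Xi)\big)$$

*communication rounds. The algorithm does not depend on $\mathfrak G$.*

The proof is in Appendix A.

**Remark 4.2.** The theorem concerns rounds, and its constants are too large for practical use. Each node makes at most $N\sqrt\kappa\,\Xi^{o(1)}\ln(e/\varepsilon)$ oracle calls. We do not claim that this number or the message size is optimal.

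## 5 Lower Bounds

### 5.1 First-order Decentralized Algorithms

We use the decentralized form of zero-respecting algorithms [4]. Each node has a set of *known coordinates*, initially empty.

- Between rounds, it may evaluate $\nabla f_a$ or $\nabla f_a^*$ for its own components, any number of times, at vectors supported on known coordinates. The supports of the results become known.
- In a round, it learns all coordinates known to its in-neighbors.
- Its output is supported on its known coordinates.

The algorithm may be randomized and may know the network. This class contains the span-based class of [17]. It also contains Algorithm 1, because rounding preserves zero coordinates.

### 5.2 Strongly Convex Case

**Theorem 5.1.** *Let $\mathfrak G$ satisfy Assumption 3.3, and let $\kappa\ge2$ and $\varepsilon\le1/(5N)$. Suppose that $\kappa\le N$ or that $\mathfrak G$ is repeatable. Then there are a network in $\mathfrak G$ and quadratic components satisfying Assumption 3.1, in dimension polynomial in $N$ and $\kappa$, with the following property. With probability at least $3/4$ over the assignment, every zero-respecting algorithm needs*

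$$\Omega\big(\mathcal T/\log^2(m\kappa)\big)$$

*rounds to give every node an $\varepsilon$-solution.*

The proof is in Appendix B. For polynomial dimension and inverse-polynomial accuracy, the two theorems match up to a factor $(N\kappa)^{o(1)}$.

For $\kappa>N$ some assumption on $\mathfrak G$ is needed, since a network may be slow once and complete afterwards. The complexity of non-repeatable families in that range remains open.

### 5.3 Consequences

**Corollary 5.2.** *Up to powers of $\log m$, the following hold.*

*(a) Let $\mathfrak G$ consist of all sequences of undirected graphs that satisfy the gossip assumption of [17]. That is, each graph supports a matrix $W$ with zero row and column sums and $\|Wx-x\|^2\le(1-1/\chi)\|x\|^2$ for $x\perp\mathbf 1$. If $q=\min\{m,\chi\}\ge8$, then*
$$\mathcal T\asymp q+\sqrt{q\kappa/n}.$$

*(b) Suppose that in every graph each set $A$ has $\Omega(\sqrt{\min\{|A|,m-|A|\}})$ out-neighbors outside $A$. An example is a square grid whose nodes are permuted arbitrarily in each round. Then $D=O(\sqrt m)$ and*
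$$\mathcal T\asymp D+\sqrt{\kappa/n}.$$

Neither the flooding time nor the frequencies of the graphs determine the complexity.

**Corollary 5.3.** *Let $m=4^\ell$ and $\kappa=N$. There are two periodic networks whose periods consist of the same graphs in different orders, both with $D=\Theta(\sqrt m)$, such that $\mathcal T=\Theta(m^{1/2})$ for one and $\mathcal T=\Omega(m^{3/4})$ for the other.*

Both corollaries are proved in Appendix C.

# Supplementary Material

## A Proof of Theorem 4.1

If $J<0$, then $\sqrt\kappa\le\beta^{C/2}(1+\sqrt{\kappa/N})$ and a full gradient takes $O(D)$ rounds, so the claim holds. Assume $J\ge0$. Then $J\le\Lambda^{1/3}$ and $1+L/\lambda_J\le N$.

$\mathrm{Solve}_j$ has at most $K2^h$ visible labels. Each level, and Cross, therefore adds at most $2K4^h$ labels, and $M=\beta^{O(1)}$. Since $b_j\le\beta^{j+6}$, a large $C$ ensures

$$(M+1)\,b_J\le N/2.\tag{4}$$

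Until Section A.5, fix the slots that serve every request. They are arbitrary, subject to having the right labels and being independent of the assignment and the rounding coins.

### A.1 Auxiliary lemmas

Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Define the pseudometric $\rho_A$ and the sampling error $\xi$ by

$$\rho_A(u,u')^2=\lambda\|u-u'\|^2+\frac1{L|A|}\sum_{a\in A}\|\nabla f_a(u)-\nabla f_a(u')\|^2,$$

$$\xi_{A,B}(u,u')=(\nabla f_A-\nabla f_B)(u)-(\nabla f_A-\nabla f_B)(u').$$

**Lemma A.1.**

*(a) If $\Phi(u)=c+\nabla f_A(u)+\lambda u$ vanishes at $p$, then $\rho_A(u,p)\le\|\Phi(u)\|/\sqrt\lambda$.*

*(b) If, given $(R,u,u')$, the set $A$ is a uniform subset of $R$ of fixed size, then*
$$\|\rho_A(u,u')\|_{\mathbb E}=\|\rho_R(u,u')\|_{\mathbb E},\qquad \|\xi_{A,R}(u,u')\|_{\mathbb E}\le\sqrt{L/|A|}\;\|\rho_R(u,u')\|_{\mathbb E}.$$

*(c) We have $\|\mathrm{rd}_s(u)-u\|\le s\sqrt d$. For $s>0$ and a common coin, $\mathbb P(\mathrm{rd}_s(u)\ne\mathrm{rd}_s(u'))\le\sqrt d\,\|u-u'\|/s$.*

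*Proof.* (a) Cocoercivity of each $\nabla f_a$ gives
$$\rho_A(u,p)^2\le\langle\Phi(u),u-p\rangle\le\|\Phi(u)\|\,\rho_A(u,p)/\sqrt\lambda.$$

(b) A mean sampled without replacement is unbiased, and its variance is at most the variance with replacement.

(c) Each coordinate moves by at most $s$. The two roundings differ in coordinate $i$ with probability at most $|u_i-u_i'|/s$. ∎

**Lemma A.2.** *Let $\Psi$ be $\gamma$-smooth and $\gamma\alpha^2$-strongly convex, with minimum $0$ at $p$. Put*
$$W_\Psi(x,v)^2=\Psi(x)/\gamma+\tfrac{\alpha^2}2\|v-p\|^2.$$
*Then the scheme (3) has the following properties.*

*(a) $W_\Psi(x_0,v_0)\le\|x_0-p\|$. Both $\|x_t-p\|$ and $\|y_t-p\|$ are at most $\sqrt2\,W_\Psi(x_t,v_t)/\alpha$.*

*(b) The step $x_{t+1}=y_t-\nabla\Psi(y_t)/\gamma$ multiplies $W_\Psi$ by at most $1-\alpha/2$.*

*(c) Moving $x_{t+1}$ by a vector $e$, and $v_{t+1}$ accordingly, changes $W_\Psi(x_{t+1},v_{t+1})$ by at most $\|e\|$.*

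*Proof.* Part (a) follows from smoothness and strong convexity. Part (b) is the standard potential inequality for Nesterov's method [3, Section 5], by which $W_\Psi^2$ contracts by $1-\alpha$. For (c), the inequality $\|\nabla\Psi\|^2\le2\gamma\Psi$ shows that $\sqrt{\Psi/\gamma}$ changes by at most $\|e\|/\sqrt2$. So does $\alpha\|v_{t+1}-p\|/\sqrt2$. ∎

We apply this to Moreau envelopes $\Psi(y)=\min_u\{\psi(u)+\frac\gamma2\|u-y\|^2\}$. If $\psi$ is $\sigma$-strongly convex, then $\alpha^2=\sigma/(\sigma+\gamma)$, and the step in (b) is the minimizing $u$.

**Proxies.** To *expose* a batch means to condition on the components in its slots. Batches exposed together will always have distinct labels. By (4), the set $R$ of unexposed components then has size at least $N/2\ge b_J$. It is arranged uniformly in the remaining slots.

Call a procedure with parameter $\lambda$ *$a$-accurate* if the following holds for every fixed input $(x,g)$ and every exposure of batches whose labels it does not use. There is a vector $x^+$, the *proxy*, determined by the input, $R$, the visible batches and the coins, such that:

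- **(P1)** $\|\rho_{R^+}(x^+,p)\|_{\mathbb E}\le a\,\rho_R(x,p)$, where $p=p_R(x,g)$ and $R^+$ is $R$ without the visible batches.
- **(P2)** The output differs from $x^+$ with probability at most $\Xi^{-8}$ times the number of roundings performed.

In a sequence of calls, the *proxy run* replaces each output by its proxy and exposes only visible batches. Each input is then determined by what is already exposed and by earlier coins, so the definition applies to the next call. If every call agrees with its proxy on these inputs, the real run equals the proxy run. Hence the probabilities in (P2) add.

$\mathrm{Solve}_0$ is $\nu$-accurate and is its own proxy. Indeed, $x^+-p=(\nabla f_R(p)-\nabla f_R(x))/\lambda_0$, so
$$\rho_R(x^+,p)\le\sqrt{2\lambda_0}\,(L/\lambda_0)\|x-p\|\le\nu\rho_R(x,p).$$

### A.2 Forgetting the inner solver

**Lemma A.3.** *If $\mathrm{Solve}_j$ is $\nu$-accurate, then $\mathrm{Clean}_j$ is $4\nu^2$-accurate.*

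*Proof.* Rescale the functions so that $\lambda_j=1$. The factor $\sqrt{L/|A|}$ in Lemma A.1(b) is then at most $\nu^2$, for correction batches and for unexposed sets alike. Since $\Xi_0$ is large, $\nu\le1/20$ and $12\nu h\le1$.

**Step 1: accuracy.** Consider a call of $\mathrm{Correct}_{j,i}$ in the proxy run, with possibly random input $(x,g)$. Let $R,\tilde R,R_1,R^+$ be the unexposed sets at its start, after its first subcall, after its batch $B$, and at its end. Put $p=p_R(x,g)$ and define the *scale* of the call as $E=\|\rho_R(x,p)\|_{\mathbb E}$.

We show by induction that its output satisfies $\|\rho_{R^+}(x^+,p)\|_{\mathbb E}\le\nu E$, and that the bound improves to $3\nu^2E$ for $i\ge1$. The case $i=0$ is the hypothesis.

For $i\ge1$, expanding the definitions and using $\Phi_R^{x,g}(p)=0$ gives
$$\Phi_{R_1}^{x_1,g_1}(p)=\xi_{B,R}(p,x)+\xi_{B,\tilde R}(x_1,p)-\xi_{R_1,\tilde R}(x_1,p).$$
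At the start of the call, $B$ is uniform in $R$. After the first subcall, both $B$ and $R_1$ are uniform in $\tilde R$. With $p_1=p_{R_1}(x_1,g_1)$, Lemma A.1 and the induction hypothesis give
$$\|\rho_{R_1}(p_1,p)\|_{\mathbb E}\le\nu^2(1+2\nu)E\le1.1\,\nu^2E.$$
The scale $E_1$ of the second subcall therefore satisfies
$$E_1\le\nu E+1.1\,\nu^2E\le1.1\,\nu E.\tag{5}$$
The final error is at most $\nu E_1+1.1\,\nu^2E\le3\nu^2E$.

**Step 2: a reference run.** Run $\mathrm{Correct}_{j,h}$ with the same input and the same correction batches, but replace each call $\mathrm{Solve}_j(X,G)$ by the exact zero $p_{\bar R}(X,G)$. Here $\bar R$ is the initial unexposed set without the correction batches used so far.

This run depends only on the correction batches. Step 1 applies to it with the sets $\bar R$. We denote its variables by capital letters and its scales by $\bar E$.

For corresponding calls in the two runs, the difference $\theta=\Phi_R^{x,g}-\Phi_R^{X,G}$ is a constant map. Define the input and output discrepancies
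$$I=\|\theta\|_{\mathbb E}+\nu\|\rho_R(x,X)\|_{\mathbb E},\qquad Z=\|\rho_{R^+}(x^+,X^+)\|_{\mathbb E}.$$
We claim that calls of $\mathrm{Correct}_{j,i}$ satisfy
$$Z\le(1+12\nu i)\,I+\nu(8\nu)^i\,(E+\bar E).\tag{6}$$

For $i=0$, we have $\Phi_R^{x,g}(X^+)=\theta+\xi_{R,\bar R}(X^+,X)$. Given the earlier correction batches, $X$ and $X^+$ are fixed and $R$ is uniform in $\bar R$. By Lemma A.1,
$$\|\rho_{R^+}(X^+,p)\|_{\mathbb E}=\|\rho_R(X^+,p)\|_{\mathbb E}\le\|\theta\|_{\mathbb E}+\nu\bar E.$$
Adding (P1) proves (6).

For $i\ge1$, let $c\le2$ and $\eta$ be the two coefficients in (6) for $i-1$, and let $S=E+\bar E$. The first subcalls end with discrepancy $Z_1\le cI+\eta S$. For the second subcalls,
$$\theta_1=\theta-\xi_{B,R}(x,X)+\xi_{B,\tilde R}(x_1,X_1)-\xi_{R_1,\tilde R}(x_1,X_1).$$
Thus $\|\theta_1\|_{\mathbb E}\le I+2\nu Z_1$, and their input discrepancy is at most $I+3\nu Z_1$. By (5), their scales sum to at most $2\nu S$. Hence
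$$Z\le c(I+3\nu Z_1)+2\nu\eta S\le(c+12\nu)I+8\nu\eta S,$$
which proves (6).

**Step 3: rounding.** For the outermost call, $I=0$ and $E=\bar E\le\|g\|$. So (6) gives
$$\|x^+-X^+\|_{\mathbb E}\le(8\nu)^h\|g\|\le\beta^{-h}\|g\|\le\Xi^{-15}\|g\|.$$
Take $\mathrm{rd}_s(X^+)$ as the proxy of $\mathrm{Clean}_j$. By Lemma A.1(c), it differs from $\mathrm{rd}_s(x^+)$ with probability at most $\sqrt d\,\Xi^{-9}\le\Xi^{-8}$. If $g=0$, the two are equal. This proves (P2).

Finally, $\|g\|\le(1+L)E$. Rounding therefore moves $X^+$, in the pseudometric $\rho$, by at most
$$(1+L)^{3/2}\sqrt d\,\Xi^{-6}E\le\nu^2E.$$
Step 1 for the reference run now gives (P1) with $a=4\nu^2$. ∎

### A.3 Passing to the next level

**Lemma A.4.** *If $\mathrm{Clean}_j$ is $4\nu^2$-accurate, then $\mathrm{Solve}_{j+1}$ is $\nu$-accurate.*

*Proof.* We use the proxy run, so (P2) holds. Write $\lambda=\lambda_j$, $\lambda'=\lambda/\beta$ and $\gamma=\lambda-\lambda'$. Define $p=p_R(x,g)$ and $E=\rho_R(x,p)$ with parameter $\lambda'$, and set $r=E/\sqrt{\lambda'}$. In the rest of the proof $\rho$ has parameter $\lambda$, which only increases it.

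Let $R_t$ be the unexposed set before step $t$. Define
$$\psi_t(u)=f_{R_t}(u)-f_{R_t}(p)-\langle\nabla f_{R_t}(p),u-p\rangle+\tfrac{\lambda'}2\|u-p\|^2.$$
Let $\Psi_t$ be its Moreau envelope with parameter $\gamma$, and let $q_t$ be the proximal point of $y_t$. Every $\Psi_t$ satisfies Lemma A.2 with $\alpha=\beta^{-1/2}$ and the same $p$. Put $W_t=\|W_{\Psi_t}(x_t,v_t)\|_{\mathbb E}$, so that $W_0\le r$.

The map $\nabla\psi_t(u)+\gamma(u-y_t)$ vanishes at $q_t$ and equals $\gamma(p-y_t)$ at $p$. Hence
$$\|\rho_{R_t}(q_t,p)\|_{\mathbb E}\le\sqrt\lambda\,\|y_t-p\|_{\mathbb E}\le\sqrt{2\lambda\beta}\,W_t.\tag{7}$$

The map $\Phi_{R_t}$ for the call at step $t$ differs from this map by the constant $g-\nabla\psi_t(x)=-\xi_{R_t,R}(x,p)$. Its zero $p_t$ therefore satisfies $\|\rho_{R_t}(p_t,q_t)\|_{\mathbb E}\le\nu^2E$. Also $\|\rho_{R_t}(x,p)\|_{\mathbb E}\le\sqrt\beta E=\sqrt\lambda\,r$. By (P1) and the triangle inequality,
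$$\begin{aligned}\|\rho_{R_{t+1}}(x_{t+1},q_t)\|_{\mathbb E}&\le4\nu^2\big(\sqrt\lambda\,r+\sqrt{2\lambda\beta}\,W_t+\nu^2E\big)+\nu^2E\\&\le6\nu^2\sqrt\lambda\,(r+\sqrt\beta\,W_t).\end{aligned}\tag{8}$$

Given everything exposed before step $t$, the function $\psi_{t+1}$ has mean $\psi_t$. An expected minimum is at most the minimum of the expectation, so $\mathbb E\Psi_{t+1}(q_t)\le\mathbb E\Psi_t(q_t)$. Apply Lemma A.2(b) to $\Psi_t$, then this inequality, then Lemma A.2(c) to $\Psi_{t+1}$. We obtain
$$W_{t+1}\le(1-\alpha/2)W_t+6\nu^2(r+\sqrt\beta\,W_t)\le(1-\alpha/4)W_t+6\nu^2r.$$

The choice of $K$ gives $W_{K-1}\le25\nu^2\sqrt\beta\,r$. Adding (7) and (8) at $t=K-1$ yields
$$\|\rho_{R_K}(x_K,p)\|_{\mathbb E}\le56\beta^{3/2}\nu^2E\le\nu E,$$
because $\beta\ge56^2$. ∎

By induction, $\mathrm{Solve}_J$ is $\nu$-accurate.

### A.4 The main loop

Let $\lambda=\lambda_J$. For fixed $y$, let $p=p(y)$ minimize $F(u)+\frac\lambda2\|u-y\|^2$.

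**Lemma A.5.** *With nothing exposed, $\mathrm{Cross}_i(y)$ has a proxy $u$, determined by its visible batches and coins, that satisfies (P2) and*
$$\|\rho_{[N]\setminus U}(u,p)\|_{\mathbb E}\le e_i:=(3\nu)^i\,\|\nabla F(y)\|/\sqrt\lambda,$$
*where $U$ is the union of its visible batches.*

*Proof.* The case $i=0$ is Lemma A.1(a). For $i\ge1$, take the proxies $u_1,u_2$ of the two subcalls, each defined with nothing exposed. Since
$$\nabla F=\nabla f_R+\sum_k\frac{|U_k|}N(\nabla f_{U_k}-\nabla f_R)\qquad\text{and}\qquad\nabla F(p)+\lambda(p-y)=0,$$
we have
$$\Phi_R^{u_1,g'}(p)=\sum_k\frac{|U_k|}N\,\xi_{U_k,R}(u_{3-k},p).$$

Given the visible batches and coins of call $3-k$, both $U_k$ and $R$ are uniform subsets of $[N]\setminus U_{3-k}$. Each term therefore has $\|\cdot\|_{\mathbb E}$-norm at most
$$\frac{|U_k|}N\Big(\sqrt{L/|U_k|}+\sqrt{L/|R|}\Big)e_{i-1}\le\sqrt{2L/N}\,e_{i-1}\le\nu^2\sqrt\lambda\,e_{i-1}.$$
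So $\|\rho_R(p_R(u_1,g'),p)\|_{\mathbb E}\le\nu e_{i-1}$.

Now expose the visible batches of both subcalls and take the proxy of $\mathrm{Solve}_J(u_1,g')$. Its error is at most $\nu(1+\nu)e_{i-1}+\nu e_{i-1}\le e_i$. ∎

Define the *ideal trajectory* by replacing $\mathrm{Cross}_h(y)$ with $p(y)$ in step 6. It depends only on the main loop's coins, so it is independent of the assignment. At each ideal $y_t$, Lemmas A.5 and A.1(c) show that the rounded proxy equals the rounded $p(y_t)$, except with probability $\Xi^{-8}$. The real trajectory thus equals the ideal one, except with probability $\Xi^{-8}$ times the total number of roundings.

By maximality of $J$,
$$\alpha^{-2}=1+2\kappa\beta^{2-J}\le\beta^{O(1)}(1+\kappa/N)\le\Xi^2.\tag{9}$$

Apply Lemma A.2 to the envelope $\Psi$ of $F-F(x^*)$, along the ideal trajectory. The rounding error at step $t$ is at most
$$\sqrt d\,\Xi^{-6}(L/\lambda)\|y_t-x^*\|\le\Xi^{-5}\sqrt2\,W_\Psi/\alpha\le\alpha W_\Psi/4.$$
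Hence $W_\Psi$ contracts by $1-\alpha/4$ per step, and $x_T$ is an $\varepsilon$-solution.

### A.5 Counting rounds

**Lemma A.6.** *Suppose consecutive requests have widths $k_i$ with $\sum_{i:\,k_i\ge2}\sqrt{k_i}\le2^{\ell_*}$, and every node holds a token of the preceding index. Then some node completes these requests within $\tau_{\ell_*}$ rounds.*

*Proof.* Requests of width $1$ need no communication. For $k\ge2$, put $r=\lceil\log_4k\rceil$. Every entry of $w_{\ell_*}$ whose position is divisible by $2^{r-1}$ is at least $k$, and $2^{r-1}<\sqrt k$.

Match each request greedily to the next such position. All positions used are below $2^{\ell_*}$, so they correspond to diamonds of a nest. If a token is known at $z$, the answers of all nodes in $\Diamond(z,z')$ are known at $z'$. By induction along the nest, a token of the required index is known at the end of each matched diamond. ∎

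Let $c_j$ be the sum of $\sqrt b$ over the batch requests of $\mathrm{Solve}_j$. Then $c_0=0$ and $c_{j+1}\le K2^h(c_j+\sqrt{b_j})$. Write $K2^h=\omega\sqrt\beta$, where $\omega=e^{O(\Lambda^{1/3})}$. Since $J\le\Lambda^{1/3}$,
$$c_J\le J\omega^J\beta^{J/2+3}=\beta^{J/2+O(1)},$$
with a constant independent of $C$.

A batch of width $k\ge2$ has $k\le4Mb/n$. For large $C$, one call of $\mathrm{Solve}_J$ therefore satisfies
$$\sum_{k_i\ge2}\sqrt{k_i}\le\sqrt{4M/n}\;c_J\le\tfrac12\sqrt{\min\{N,\kappa\}/n}\le2^{\ell_*}.$$

Including the flooding of its result, such a call takes at most $\tau_{\ell_*}+D$ rounds, and a request of width $m$ takes at most $3D$. There are at most $T2^h$ of each. By (9), the total is $\mathcal T\ln(e/\varepsilon)\,\beta^{O(1)}$, as claimed.

It remains to bound the failure probability. The number of requests and roundings is
$$O\big(T2^h(K2^h)^J\big)\le\beta^{O(1)}\sqrt\kappa\ln(e/\varepsilon)\le\Xi^2.$$

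Each token's parent and answering nodes depend only on the network. For a batch of size $b$, those nodes have at least $2b$ slots with the right label in expectation. By the Chernoff bound [23], they have fewer than $b$ with probability at most $e^{-b_0/4}\le\Xi^{-8}$.

There are at most $m\Xi^2$ tokens. Fix labels for which none lacks slots. The ancestry of each of the at most $m$ final tokens is then a fixed choice of slots, as assumed in Sections A.1–A.4. The total failure probability is at most $2m\Xi^{-6}\le1/\Xi$. ∎

## B Proof of Theorem 5.1

Let $P=\max\{1,\lfloor\sqrt{\kappa/N}\rfloor\}$, so that $3P\ge1+\sqrt{\kappa/N}$. If $P>1$, then $\mathfrak G$ is repeatable.

**Chains.** Take scales $a_j\ge1$ with $a_0=1$, and put $y_j=x_j/a_j$ and $y_0=1$. *Link* $j$ has a coefficient $c_j\le\min\{a_{j-1},a_j\}^2$ and a set of owners $O_j\subseteq[N]$. Let
$$f_e(x)=\frac\mu2\|x\|^2+\frac L{16}\sum_{j:\,e\in O_j}c_j(y_{j-1}-y_j)^2,\qquad e\in[N].$$
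The Hessian of $f_e$ lies between $\mu I$ and $(\mu+L/2)I$, so Assumption 3.1 holds. The average is
$$F(x)=\frac\mu2\|x\|^2+\frac12\sum_j\gamma_j(y_{j-1}-y_j)^2,\qquad\gamma_j=\frac{Lc_j|O_j|}{8N}.$$

Suppose that
$$\mu\sum_ja_j^2\cdot\sum_j\gamma_j^{-1}\le\frac14.\tag{10}$$
Comparison with $y\equiv1$ gives $\sum_j\gamma_j(y^*_{j-1}-y^*_j)^2\le\mu\sum_ja_j^2$. By Cauchy–Schwarz, $|y_j^*-1|\le1/2$ for all $j$. So a vector vanishing on coordinates that carry half of $\sum_ja_j^2$ has relative error at least $1/\sqrt{18}>1/5$.

Known coordinates are bounded by the following *counter* process. Counters start at $0$. In each round, a node takes the largest counter among itself and its in-neighbors. At any time, it raises its counter from $j-1$ to $j$ whenever it stores an owner of link $j$.

No node knows a coordinate beyond its counter. This includes the use of $\nabla f_e^*$, since the Hessian of $f_e$ is block diagonal and its blocks are joined only by links that $e$ owns.

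**The nesting term.** Let $r=\lceil\log_2(8m^3P)\rceil$, and let $\ell\ge0$ be the largest integer with
$$512(r+1)^2\ell^24^\ell\le4^{\ell_*}.$$
We prove that $P\tau_\ell/2$ rounds are needed. Since $\tau_0=0$, assume $\ell\ge1$. Then $2\cdot4^\ell\le m$ and $n4^{\ell_*}P^2\le\kappa$.

Concatenate $2P$ copies of $w_\ell$. For each entry $k$, create a *block* of $r+1$ coordinates with $a_j^2=\sqrt k$.

- The first link of the block has $c_j=1$ and $O_j=[N]$.
- Each of the other $r$ links has $c_j=\sqrt k$ and an independent uniform owner set of size $\lfloor m/(2k)\rfloor$.

In both cases $\gamma_j^{-1}\le32na_j^2/L$. Moreover $\sum_ja_j^2=2P(r+1)\ell2^\ell$. Hence (10) holds, and an $\varepsilon$-solution requires some counter to pass the first $P$ copies.

Fix a network and an assignment. A set of fewer than $k$ nodes stores an owner of a given random link in a $k$-block with probability at most $1/2$. It stores owners of all $r$ such links with probability at most $2^{-r}$.

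An *entry point* of a block is a pair $(u,s)$, where $s$ is the first time at which the counter of $u$ has passed all earlier blocks. There are at most $m$ entry points, and they depend only on the owners in earlier blocks.

For an entry point $z$ and a node $v$, the diamonds $\Diamond(z,(v,t))$ increase with $t$. It suffices to consider the largest one with fewer than $k$ nodes. This gives at most $m^2$ sets for each of at most $2Pm$ blocks. Thus, with probability at least $1-2Pm^32^{-r}\ge3/4$, every diamond that starts at an entry point of a $k$-block and contains owners of all its links has at least $k$ nodes.

If a counter has passed a block at a point $z'$, tracing its value backwards gives a walk from an entry point of that block to $z'$ through owners of all its links. Repeat this from block to block. On the event above, passing $P$ copies produces $P$ consecutive nests of order $\ell$.

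Choose a network with no such nest within $[0,\tau_\ell-1]$. For $P=1$ this proves the claim. For $P>1$, repeat its first $\tau_\ell-1$ graphs periodically. Here $\tau_\ell\ge2$, because a diamond lasting one round has at most two nodes. Each nest then contains a period boundary in the interior of its time interval. So $P$ consecutive nests end after time $P(\tau_\ell-1)\ge P\tau_\ell/2$.

By averaging, some fixed choice of owners gives this conclusion with probability at least $3/4$ over the assignment.

**The flooding term.** We prove that $\Omega(PD)$ rounds are needed, for every assignment. Choose a network and nodes $u,v$ with $(u,0)\not\preceq(v,D-1)$.

If $P<23$, take $f_a(x)=\frac\mu2\|x-\mathbf e_a\|^2$, where $\mathbf e_a$ is a basis vector of $\mathbb R^N$. Before time $D$, node $v$ does not know the coordinates stored at $u$. Its relative error is at least $N^{-1/2}>\varepsilon$.

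Otherwise, let $P'=\lfloor P/23\rfloor$. For each ordered pair of distinct components, take a chain of $4P'$ links on separate coordinates, with $a_j=c_j=1$, owned alternately by the two components. Each chain satisfies (10), because $128P'^2N/\kappa\le1/4$.

There are fewer than $N^2$ chains, and their minimizers are identical. So an $\varepsilon$-solution requires passing half of every chain. One chain alternates between a component stored at $u$ and one stored at $v$. It requires $P'$ consecutive walks from $u$ to $v$.

If $D=1$, these walks take at least $P'$ rounds. If $D\ge2$, repeat the first $D-1$ graphs periodically. Each walk then crosses a period boundary, so together they take at least $P'D/2$ rounds.

**Conclusion.** One of the two instances needs $\Omega(P(D+\tau_\ell))$ rounds. By maximality of $\ell$, we have $2^{\ell_*-\ell}=O(r\log m)=O(\log^2(m\kappa))$. By (2), $D+\tau_{\ell_*}\le2^{\ell_*-\ell}(\tau_\ell+2D)$. The theorem follows. ∎

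## C Proofs of the Corollaries

Let $\phi(k)$ be the worst-case time for flooding from one node to reach $\min\{k,m\}$ nodes. Put $\Gamma=\max_k\phi(k)/\sqrt k$.

**Lemma C.1.** *For every family,*
$$\Omega\big(D+\sqrt{\kappa/n}\big)\le\mathcal T\le O\big(D+\Gamma\sqrt{\kappa/n}\,\log^2m\big).$$

*Proof.* The lower bound follows from $\tau_\ell\ge2^\ell-1$ and
$$2^{\ell_*}\big(1+\sqrt{\kappa/N}\big)\ge\tfrac12\sqrt{\kappa/n}.\tag{11}$$

For the upper bound, fix a starting point and $k\le m/2$. Let $A_i$ be the set reached after $i\phi(2k)$ rounds. Some $i\le\log_2m$ has $|A_{i+1}|\le2|A_i|$. In that interval each node of $A_i$ reaches at least $2k$ nodes of $A_{i+1}$, so some node is reached from at least $k$ nodes of $A_i$.

This gives a diamond of size at least $k$ and duration at most $(1+\log_2m)\phi(2k)$. For $m/2<k\le m$, a diamond of duration $2D$ meets the same bound. Concatenating such diamonds,
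$$\tau_\ell\le(1+\log_2m)\sum_{i=1}^\ell2^{\ell-i}\phi(2\cdot4^i)=O(2^\ell\,\Gamma\log^2m).$$
Finally, $D\le\Gamma\sqrt m$ and $\tau_0=0$, while for $\ell_*\ge1$ the left side of (11) is at most $2\sqrt{\kappa/n}$. ∎

**Proof of Corollary 5.2(a).** The gossip assumption forces every graph to be connected, so flooding gains a node in each round [13]. Applying $\lceil2\chi\ln m\rceil$ matrices $I-W$ to a basis vector brings it to distance less than $1/m$ from $\mathbf 1/m$, which makes all its entries nonzero. Hence $D=O(q\log m)$ and $\phi(k)\le\min\{k,D\}$. So $\Gamma\le\sqrt D$, and Lemma C.1 gives the upper bound.

For the lower bound we join rotating stars, a device from [12]. Let $k=\lfloor q/8\rfloor$, and split the nodes into $s$ clusters with sizes in $[k,2k)$. In round $t$, each cluster is a star with unit weights, centered at its node number $t\bmod k$. The centers form a clique with weights $2k/s$.

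The Laplacian $\mathcal L$ has norm at most $4k$. Let $c(v)$ be the center of the cluster of $v$, and let $\bar x$ be the mean of $x$ over the centers. For $x\perp\mathbf 1$,
$$\|x\|^2\le\sum_v(x_v-\bar x)^2\le2\sum_v(x_v-x_{c(v)})^2+4k\sum_c(x_c-\bar x)^2=2x^\top\mathcal Lx.$$
So $W=\mathcal L/(4k)$ satisfies the gossip assumption with parameter $8k\le\chi$.

Within $k$ consecutive rounds, a walk changes cluster at most once. Indeed, after crossing it can only occupy nodes whose turn as center has passed. Thus every diamond with at least $4k$ nodes lasts more than $k$ rounds, and in particular $2D>k$.

If $4^\ell\ge4k$, a nest of order $\ell$ contains $\Omega(2^\ell/\sqrt k)$ such diamonds. In all cases $D+\tau_\ell=\Omega(k+2^\ell\sqrt k)$. Now apply (11). ∎

**Proof of Corollary 5.2(b).** Let $A$ be the flooded set. While $|A|\le m/2$, the quantity $\sqrt{|A|}$ grows by $\Omega(1)$ per round. Afterwards $\sqrt{m-|A|}$ falls by $\Omega(1)$ per round. So $\Gamma=O(1)$, and Lemma C.1 applies. ∎

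**Proof of Corollary 5.3.** An *exchange of size $k$* is two rounds of the undirected star on nodes $1,\dots,k$ with center $1$, all other nodes being isolated. One period contains an exchange for each entry of $w_\ell$ and lasts $\Theta(\sqrt m)$ rounds. Exactly one exchange involves node $m$, and it connects all nodes. So $D=\Theta(\sqrt m)$ in any order.

In the order of $w_\ell$, every period is a nest, so $\mathcal T=\Theta(\sqrt m)$.

Now sort the exchanges by size. The phase of size $4^i$ has $2^{\ell-i}$ exchanges. Each diamond of a nest lasts at least two rounds, so the phase contains at most $2^{\ell-i}$ of them. It also contains fewer than $2^i$, because any $2^i$ consecutive entries of $w_\ell$ include one larger than $4^i$.

Including the diamonds that cross phase boundaries, one period accommodates at most
$$\ell+\sum_i\min\{2^i,2^{\ell-i}\}=O(2^{\ell/2})$$
diamonds of the nest. A nest has $2^\ell-1$ diamonds, so it spans $\Omega(m^{1/4})$ periods. Hence $\mathcal T=\Omega(m^{3/4})$. ∎
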